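# A Log-Squared Barrier for Reliable Data Dissemination with Adjustable Power, and When It Disappears

Claude

*Autonomous unpublished manuscript*

***Abstract***—Han, Luo, Xiang, Xiao and Huang approximate the minimum expected energy of reliable multicast and broadcast within $O(\log\Delta\log k)$, where $\Delta$ is the maximum degree and $k$ is the session size. Their hidden constant is proportional to the ratio $\rho$ of the largest power level to the smallest. We determine what is achievable when $\rho$ is not treated as a constant, for symmetric links whose qualities have a fixed positive lower bound. In always-active networks with arbitrary $\rho$, we achieve ratio $O(\log^2\min\{\Delta,k\})$ and prove that ratio $o(\log\Delta\log k)$ is NP-hard, even with two power levels. A randomized algorithm removes one logarithm if the network is *ordered*, meaning that each node ranks its links in the same way at every power level. More generally, for large $\Delta$ and a working period of $\tau\le\sqrt\Delta$ slots, the best ratio is $\Theta(\min\{\rho,\tau\log\Delta\}\log\Delta)$ in general and $\Theta(\min\{\rho,\tau\}\log\Delta)$ in ordered networks, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same conditions we obtain matching bounds for every guaranteed rate at which packet loss falls with power.

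## I. INTRODUCTION

A node in a Wireless Sensor Network (WSN) that must deliver a packet reliably repeats it until all of its children have received it. The energy it spends depends on when the children are awake, how lossy their links are, and which transmission power it selects. Han et al. [1] combined these factors in the Energy-efficient Reliable Data Dissemination (ERDD) problem and gave $O(\log\Delta\log k)$-approximation algorithms for it.

Their bound conceals a factor $\rho$, which they regard as the price of adjustable power. For a commercial radio they estimate $\rho\approx15.8$. This exceeds $\ln\Delta$ for every $\Delta$ below seven million, so it is natural to ask for the best guarantee when $\rho$ is allowed to grow.

The difficulty comes from a particular feature of ERDD: a node uses one power level for all its transmissions. A node may be able to serve distant children with one strong transmission, or nearby children with many weak ones. To serve both groups it may need many strong transmissions. Its cost is therefore not subadditive, and the usual covering arguments do not apply.

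In this paper we determine the effect of this feature up to constant factors. Throughout, links are symmetric and their qualities have a fixed positive lower bound.

- **A barrier.** For always-active networks with arbitrary power levels, some constant multiple of $\log\Delta\log k$ is NP-hard to achieve. We give a matching algorithm whose ratio does not depend on $\rho$.
- **Its cause.** The barrier needs links that exchange ranks when the power changes. Without such links, for example when distance alone determines quality at each level, a randomized algorithm achieves $O(\log\min\{\Delta,k\})$ in always-active networks for every $\rho$.
- **The full tradeoff.** One formula gives the best ratio in terms of the period, the power range and the guaranteed decay of loss with power. Its lower bound assumes large $\Delta$, period at most $\sqrt\Delta$, and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

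Section II discusses earlier work, and Section III defines the problem. Section IV presents the algorithms. Section V gives the lower bounds and the resulting thresholds, and Section VI concludes. All proofs are in the Appendix.

## II. RELATED WORK

**Dissemination with Reliable Links:** Călinescu et al. [2] gave asymptotically optimal logarithmic approximations for minimum-power broadcast. Chen et al. [4] report a logarithmic ratio for a different formulation of duty-cycled multicast with adjustable power.

**Dissemination with Unreliable Links:** Banerjee et al. [3] studied energy-efficient trees that account for retransmissions. The closest work is [1], whose model we use. It proves NP-hardness and, for a fixed lower bound on link quality, ratio $O(\rho\log\Delta\log k)$.

**Covering with Nonlinear Costs:** Logarithmic ratios are known when a set or facility has a concave [5] or submodular [6] cost. Such costs are subadditive, unlike ours. Our algorithms borrow filtering from Lin and Vitter [7], the cut relaxation of connected facility location from Gupta et al. [8], and rounding by exponential clocks as in [9].

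**Hardness of Hypergraph Covering:** Strong gaps for hypergraph vertex cover were proved in [10]. Instances with many nearly disjoint covers appear in [11], under the Unique Games Conjecture. Saket and Sviridenko [12] studied edges of size logarithmic in the degree. We need these features together. Lemma 4 obtains them from the 2-to-1 Games Theorem [18], [19], using the method of Dinur, Mossel and Regev [13] and random sparsification in the manner of Trevisan [14].

**Summary:** We know of no earlier superlogarithmic hardness for ERDD, and of no earlier guarantee for it that is independent of $\rho$.

## III. MODEL AND PROBLEM DEFINITION

A network has a node set $\mathcal V$, a source $s$, and a nonempty destination set $\mathcal R\subseteq\mathcal V\setminus\{s\}$. Put $k=|\mathcal R|+1$. Broadcast is the case $k=|\mathcal V|$. The working period has $\tau$ slots. Each node can send in any slot and can receive in a given nonempty set of *active* slots. Always-active networks correspond to $\tau=1$.

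The input lists finitely many positive power levels, with largest-to-smallest ratio $\rho$. At level $l$, a transmission from $u$ reaches $v$ with probability $p_{uv}(l)=p_{vu}(l)$, which is nondecreasing in $l$. All receptions are independent. The *loss* is $q_{uv}(l)=1-p_{uv}(l)$. Levels and probabilities are rational.

Fix a rational $\Lambda\in(0,1)$ and put $\beta=\ln\frac1{1-\Lambda}$. A pair $uv$ is *usable* at level $l$ if $p_{uv}(l)\ge\Lambda$. A *link* is a pair usable at some level, and $c_{uv}$ is the least such level. Let $\Delta$ be the maximum number of links at a node. We write
$$D=\max\{2,\min\{\Delta,k\}\},\qquad H_n=\sum_{i=1}^n\frac1i,\qquad H=H_D.$$
Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\Lambda$, but not on $\rho$ or $\tau$.

Let $e_u(l,Q)$ be the expected number of level-$l$ transmissions by $u$ until every node of $Q$ has received the packet.

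**Definition 1 (ERDD [1]):** A solution consists of a tree rooted at $s$ that contains $\mathcal R$, a level $L(u)$ for each node, and an active slot for each non-root tree node. Each tree edge must be usable at the levels of both its ends. If $S(u,t)$ is the set of children of $u$ given slot $t$, the cost is
$$\sum_u\sum_{t=1}^{\tau}L(u)\,e_u\big(L(u),S(u,t)\big).$$
We assume that a solution exists and denote the minimum cost by $\mathrm{OPT}$.

In [1], link quality is said to depend mainly on distance, and symmetry is the consequence used in the analysis. We treat both the symmetric model and the following stricter one.

**Definition 2 (Ordered Network):** A network is *ordered* if the links of each node can be listed so that, at every level, quality is nondecreasing along the list. Earlier links in the list are called *farther*.

A network is ordered whenever, at each level, quality is a nonincreasing function of distance or of path loss. It can fail to be ordered when it mixes fading links with fading-free links.

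The next definition records how much reliability additional power is guaranteed to buy.

**Definition 3 (Envelope):** An *envelope* is a nondecreasing function $b:[1,\infty)\to[\beta,\infty)$. A network *obeys* $b$ if every link usable at level $l$ has loss at most $e^{-b(l'/l)}$ at every level $l'\ge l$. Define
$$J(y)=\tau\Big(1+\frac{H_D}{b(y)}\Big),\qquad \Pi(D,\tau,\rho,b)=\sup_{1\le y\le\rho}\min\{y,J(y)\}.$$

Every network obeys $b\equiv\beta$, for which $\Pi=\Theta(\min\{\rho,\tau\log D\})$. We always have $1\le\Pi\le\rho$.

**Lemma 1:** Let $Q$ consist of $n\ge1$ nodes whose links to $u$ are usable at level $l$.

(a) The function $e_u(l,Q)$ is monotone and subadditive in $Q$, and nonincreasing in $l$.

(b) If all losses are at most $e^{-a}$, then $e_u(l,Q)\le1+H_n/a$. If all are at least $e^{-a}$, then $e_u(l,Q)\ge\max\{1,H_n/a\}$.

(c) For every integer $j\ge1$,
$$e_u(l,Q)\le j+\sum_{v\in Q}\frac{q_{uv}(l)^j}{p_{uv}(l)}.$$
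If $n\le D$, the right side is at most $2e_u(l,Q)$ for some $j\le\lceil(\ln D)/\Lambda\rceil$.

## IV. APPROXIMATION ALGORITHMS

Both algorithms first let a node use different levels for different groups of children, and then merge these groups at one level. They differ in how they control the cost of merging.

### A. A Fractional Solution

A *star* $B=(u_B,t_B,l_B,Q_B)$ consists of a sender, a slot, a level and a nonempty set of receivers. The receivers must be active in that slot, and their links to the sender must be usable at that level. The energy of $B$ is $f(B)=l_B\,e_{u_B}(l_B,Q_B)$.

**Lemma 2:** Let $w$ assign a positive rational weight to each link, with $w_{uv}\le\kappa c_{uv}$. In polynomial time one can compute numbers $m_v$ for $v\in\mathcal R$ and a list of stars with $Q_B\subseteq\mathcal R$, weights $x_B>0$ and prices $\hat f_B\ge f(B)$, such that:

(a) $\sum_{B:v\in Q_B}x_B\ge1$ for every $v\in\mathcal R$, and $\sum_Bx_B\hat f_B\le6\,\mathrm{OPT}$;

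(b) $m_v\le w_{u_Bv}$ whenever $v\in Q_B$;

(c) for any sublist $\mathcal B$ and any $Y\subseteq\mathcal R$, one can find in polynomial time a tree $T_0$ containing $s$, $Y$ and the senders of $\mathcal B$, with
$$w(T_0)\le12\kappa\,\mathrm{OPT}+6\sum_{B\in\mathcal B}\min_{v\in Q_B}w_{u_Bv}+4\sum_{v\in Y}m_v.$$

To *prune* a tree rooted at $s$, we repeatedly delete leaves outside $\mathcal R$. Afterwards every node has at most $D$ children.

### B. Solving ERDD in General Networks

**Algorithm 1**

1. Apply Lemma 2 with $w=c$. Cover $\mathcal R$ by a sublist $\mathcal B$, using greedy weighted set cover with prices $\hat f_B$.
2. Build $T_0$ for $\mathcal B$ and $Y=\emptyset$. Root it at $s$ and give each of its other nodes any active slot.
3. Attach each destination outside $T_0$ as a leaf, using the sender and slot of a star of $\mathcal B$ that contains it. Give these leaves the top level.
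4. For $u\in T_0$, let $L(u)$ be the largest of the levels of its stars in $\mathcal B$ and the values $c_{uv}$ on its edges in $T_0$. Prune the tree.

**Theorem 1:** Algorithm 1 runs in deterministic polynomial time. For every envelope $b$ that the network obeys, its ratio is at most
$$\frac{210}{\Lambda}\,\Pi(D,\tau,\rho,b)\,H_D.$$
In particular, its ratio is $O(\min\{\rho,\tau\log D\}\log D)$ on every network.

The algorithm does not need to know $b$.

### C. Solving ERDD in Ordered Networks

In an ordered network, the farthest tree link of a node can dictate its level. Let $g(q)$ be the least integer $j\ge1$ with $Dq^j\le1$, and set
$$w_{uv}=\min\{\,l\,g(q_{uv}(l)) : uv\text{ is usable at }l\,\}.\tag{1}$$

**Lemma 3:** In an ordered always-active network, the weights (1) have the following properties.

(a) $w_{uv}\le(2H/\Lambda)\,c_{uv}$.

(b) At the level attaining $w_{uv}$, node $u$ can serve any set of at most $D$ links no farther than $uv$ with energy at most $2w_{uv}/\Lambda$.

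(c) Let $B$ be a star with sender $u$ and at most $D$ receivers $v_1,v_2,\dots$, listed farthest first. Then $w_{uv_i}\le2f(B)H/H_i$. Moreover, at level $l_B$, node $u$ can serve any set of at most $D$ links no farther than $uv_i$ with energy at most $2f(B)H/H_i$.

**Algorithm 2**

1. Treat the network as always active, and apply Lemma 2 with the weights (1). Put $h_B=H_{|Q_B|}$.
2. Keep each star independently with probability $\theta_B=\min\{1,8h_Bx_B\}$. Set $x'_B=x_B/\theta_B$ for kept stars and $x'_B=0$ for the others.
3. Let $Y=\{v\in\mathcal R:\sum_{B:v\in Q_B}x'_B<1/8\}$. Build $T_0$ for the kept stars and $Y$, and root it at $s$.
4. Give each kept star an independent exponential clock of rate $x'_B$. Each destination outside $T_0$ joins the earliest star containing it. It becomes a leaf of that star's sender and takes the top level.
5. For $u\in T_0$, consider its farthest tree link $uv$. If $uv\in T_0$, give $u$ the level attaining $w_{uv}$. Otherwise $v$ joined a star $B$; call $B$ *leading* and set $L(u)=l_B$.
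6. Prune the tree, and give each non-root node any of its true active slots.

Only the order of the clocks matters. It can be generated by sampling without replacement in proportion to $x'_B$.

The analysis rests on a cancellation. Suppose that $i$ receivers of $B$ are at least as far as everything else its sender must reach. If $B$ leads, merging costs $O(f(B)H/H_i)$ by Lemma 3(c). But $B$ leads only if it wins one of those $i$ receivers, which has probability roughly $x'_BH_i$. The two factors $H_i$ cancel.

**Theorem 2:** On ordered networks, Algorithm 2 runs in randomized polynomial time and has expected cost $O(\tau\log D)\,\mathrm{OPT}$. Together with Theorem 1, this gives expected ratio $O(\min\{\rho,\tau\}\log D)$.

## V. LOWER BOUND ANALYSIS

All our hard instances are broadcast instances with at most two power levels. They are general link graphs, and we do not claim that they arise from distances in the plane.

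### A. The Log-Squared Barrier

**Theorem 3:** There is an absolute constant $c>0$ such that approximating ERDD within $(c/\beta)\ln^2|\mathcal V|$ is NP-hard. This holds for broadcast in always-active networks with two levels and $\rho$ polynomial in $|\mathcal V|$.

Since $\Delta,k\le|\mathcal V|$, no guarantee of order $o(\log\Delta\log k)$ can hold uniformly in $\rho$ unless $\mathrm P=\mathrm{NP}$. In the reduction, set cover forces logarithmically too many nodes to use high power. Almost all of these nodes must then retransmit logarithmically many times.

### B. Matching Both Algorithms

Theorem 3 needs a large $\rho$ because many nodes transmit at low power even in its cheap solution. To handle every $\rho$, we need two small and nearly disjoint sets of forwarders, one for each level. A *cover* of a hypergraph is a vertex set meeting every edge.

**Lemma 4:** Fix an integer $r\ge2$ and $\eta>0$. Consider hypergraphs with $N\ge 2r$ vertices, edges of size at most $6r$, and degrees at most $e^{20r}$. Under randomized reductions, it is NP-hard to distinguish the following cases.

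- **Yes:** There are covers $C_1,C_2$, each of size at most $(1/r+\eta)N$, with $|C_1\cap C_2|\le\eta N$.
- **No:** Every cover has more than $5N/8$ vertices.

In the No case, any two covers share more than $N/4$ vertices. These become the nodes that must send many strong transmissions.

**Theorem 4:** There are absolute constants $c>0$ and $\Delta_0$ with the following property. Fix $\Delta\ge\Delta_0$, $\tau\le\sqrt\Delta$ and $\rho\ge1$. Consider broadcast in networks with maximum degree at most $\Delta$, period $\tau$, and at most two levels, whose ratio is at most $\rho$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has expected ratio

(a) $c\,\Pi(\Delta,\tau,\rho,b)\ln\Delta$ on the networks obeying $b$, for any fixed envelope $b$; or

(b) $c\min\{\rho,\tau\}\ln\Delta$ on the ordered networks.

### C. The Price of Adjustable Power

Under the hypotheses of Theorem 4, the upper and lower bounds match. The best ratio is $\Theta(\Pi\log\Delta)$ for every envelope, and $\Theta(\min\{\rho,\tau\}\log\Delta)$ for ordered networks. Thus the price of adjustable power grows linearly in $\rho$ and then saturates. It saturates at order $\tau\log\Delta$ in general networks and at order $\tau$ in ordered ones.

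Table I evaluates these formulas. For example, a Rayleigh link has success probability $e^{-\gamma/l}$ for some $\gamma$, so it obeys $b(y)=-\ln(1-\Lambda^{1/y})=\Theta(\log 2y)$.

**TABLE I.** Best ratio in always-active networks with $\rho\ge\ln\Delta$, for large $\Delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

| Guarantee on the links | Envelope $b(y)$ | Best ratio |
|---|---|---|
| Quality at least $\Lambda$ only | $\beta$ | $\Theta(\log^2\Delta)$ |
| Loss falls at least as fast as under Rayleigh fading | $\Theta(\log2y)$ | $\Theta(\log^2\Delta/\log\log\Delta)$ |
| Loss falls at least as fast as a log-normal tail | $\Theta(\log^22y)$ | $\Theta((\log\Delta/\log\log\Delta)^2)$ |
| Loss falls at least exponentially in power | $\Theta(y)$ | $\Theta(\log^{3/2}\Delta)$ |
| The network is ordered | $\beta$ | $\Theta(\log\Delta)$ |

An envelope is a one-sided guarantee, and the hard instances for the first four rows mix two kinds of links. If all links follow one curve of quality against signal-to-noise ratio, the network is ordered and Theorem 2 applies.

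## VI. CONCLUSION

For always-active networks with unrestricted power levels, the order $\log\Delta\log k$ in [1] can be achieved without the factor $\rho$, and cannot be improved to $o(\log\Delta\log k)$ unless $\mathrm P=\mathrm{NP}$. One of the two logarithms disappears in ordered networks. Our bounds also match for duty-cycled networks under the hypotheses of Theorem 4. We have not determined the leading constants, or the thresholds for networks defined by distances in the plane.

## APPENDIX

We use the following published results.

**F1 [15].** For sets of size at most $D$, greedy weighted set cover costs at most $H_D$ times the cost of any fractional cover.

**F2 [16].** Suppose nonnegative edge values $z$ give value at least one to every cut separating two required vertices. Then a tree spanning the required vertices, of length at most $2\sum_ew_ez_e$, can be found in polynomial time.

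**F3 [17].** For some $c_0>0$, the following is NP-hard. Given a set system with at most $n$ elements and at most $n$ sets, and an integer $1\le h\le n$, distinguish whether $h$ sets cover the elements or every cover needs more than $c_0h\ln n$ sets.

**F4 [18], [19].** For every $\epsilon>0$ there is an $R$ for which the following is NP-hard. The input is a bipartite multigraph on $U\cup W$ with a two-to-one map $\varphi:[2R]\to[R]$ on each edge. A labeling $a$ satisfies the edge $uw$ if $\varphi(a(u))=a(w)$. Distinguish whether some labeling satisfies at least a $1-\epsilon$ fraction of the edges or every labeling satisfies at most an $\epsilon$ fraction.

**F5.** Let $(\omega,\omega')$ be a symmetric pair of uniform variables on a finite set $\Omega$, whose Markov operator has all nontrivial eigenvalues in $[-1/2,1/2]$. For every $\xi>0$ there are $d$ and $\delta>0$ such that the following holds for all $R$. If $F,G:\Omega^R\to[0,1]$ satisfy $\min\{\mathrm{Inf}_i^{\le d}F,\mathrm{Inf}_i^{\le d}G\}<\delta$ for every $i$, then, for $R$ independent copies of the pair,
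$$\mathbb E[F(\boldsymbol\omega)G(\boldsymbol\omega')]\ge(\mathbb EF\cdot\mathbb EG)^2-\xi.$$

This is [13, Theorem 3.1] combined with reverse hypercontractivity [20], [21]. The latter states that events of probabilities $\mu,\nu$, determined by two Gaussians of correlation $\pm\varrho$, occur together with probability at least $(\mu\nu)^{1/(1-\varrho)}$.

Here $\mathrm{Inf}_i^{\le d}$ is the usual low-degree influence. We need two of its properties [13, Section 2.2]. First, $\sum_i\mathrm{Inf}_i^{\le d}F\le d$. Second, if coordinates are grouped in pairs, the degree-$d$ influence of a pair is at most the sum of the degree-$2d$ influences of its members.

### Proof of Lemma 1

The number $\chi$ of transmissions is a maximum of independent geometric waiting times, which gives (a).

A waiting time with loss $e^{-a}$ is distributed as $\lceil X/a\rceil$, where $X$ is a standard exponential variable. The maximum of $n$ independent copies of $X$ has mean $H_n$. This gives (b).

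For (c), put $\mu_i=\sum_{v\in Q}q_{uv}(l)^i$, with $\mu_0=n$. Then
$$\tfrac12\min\{1,\mu_i\}\le1-e^{-\mu_i}\le\Pr[\chi>i]\le\min\{1,\mu_i\}.$$
Summing gives $\mathbb E\chi\le j+\sum_{i\ge j}\mu_i$, which is the stated inequality. Now take the least $j\ge1$ with $\mu_j\le1$. The right side then equals $\sum_i\min\{1,\mu_i\}\le2\mathbb E\chi$. The bound on $j$ follows from $\mu_j\le De^{-\Lambda j}$. ∎

### Proof of Lemma 2

A *facility* is a tuple $F=(u_F,t_F,l_F,j_F)$ with $1\le j_F\le\lceil(\ln D)/\Lambda\rceil$. It may serve a destination $v$ that is active in slot $t_F$ and whose link to $u_F$ is usable at $l_F$. The service price is $r_{Fv}=l_F\,q_{u_Fv}(l_F)^{j_F}/p_{u_Fv}(l_F)$.

Let $\partial X$ denote the links leaving a node set $X$. Solve the following program in nonnegative variables:
$$\begin{aligned}
\min\quad&\sum_Fl_Fj_F\,o_F+\sum_{F,v}r_{Fv}x_{Fv}+\sum_ec_ez_e\\
\text{s.t.}\quad&\sum_Fx_{Fv}=1,\qquad x_{Fv}\le o_F,\\
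&z(\partial X)\ge\sum_{F:u_F\in X}x_{Fv}\qquad(v\in\mathcal R,\ X\subseteq\mathcal V\setminus\{s\}).
\end{aligned}$$
The last constraints are separated by minimum-cut computations, so this takes polynomial time.

The optimum is at most $3\,\mathrm{OPT}$. To see this, take an optimal ERDD solution and open one facility for each nonempty set $S(u,t)\cap\mathcal R$. By Lemma 1(c), the first two sums can be made at most $2\,\mathrm{OPT}$. Set $z_e=1$ on the tree edges whose child end $v$ is not a leaf. Such an edge has $c_e\le L(v)$, and $v$ transmits at least once. Hence the third sum is at most $\mathrm{OPT}$.

Let $m_v$ be a median of $w_{u_Fv}$ under the distribution $(x_{Fv})_F$. Call $F$ *low* for $v$ if $w_{u_Fv}\le m_v$, and *high* if $w_{u_Fv}\ge m_v$. Each class has mass at least $1/2$.

For each $F$ and $\zeta\in(0,o_F]$, form the set
$$Q=\{v:F\text{ is high for }v,\ x_{Fv}\ge\zeta\}.$$
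Each distinct nonempty $Q$ gives a star $(u_F,t_F,l_F,Q)$. Its weight is twice the length of the interval of $\zeta$ that produces it, and its price is $l_Fj_F+\sum_{v\in Q}r_{Fv}$. By Lemma 1(c), the price is at least the energy. Properties (a) and (b) follow from the construction.

For (c), choose $v_B\in Q_B$ minimizing $w_{u_Bv}$ for each $B\in\mathcal B$, and let $Y'=Y\cup\{v_B:B\in\mathcal B\}$. Start with the edge values $2z$ and make two additions:

- add $1$ on each link $u_Bv_B$;
- for each $v\in Y'$ and each $F$ low for $v$, add $2x_{Fv}$ on the link $u_Fv$.

Let $s\notin X$. If $X$ contains some $v\in Y'$, the value of its cut is at least
$$2z(\partial X)+2\sum_{F\text{ low for }v,\ u_F\notin X}x_{Fv}\ \ge\ 2\sum_{F\text{ low for }v}x_{Fv}\ \ge\ 1.$$
If $X$ contains a sender $u_B$ but no node of $Y'$, then $u_Bv_B$ crosses the cut.

The values $2z$ have $w$-length at most $6\kappa\,\mathrm{OPT}$. The second addition has length at most $2m_v$ for each $v\in Y'$, and $m_{v_B}\le w_{u_Bv_B}$. Applying F2 gives (c). ∎

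### Proof of Theorem 1

Step 4 makes every tree edge usable at both ends, so the output is a solution. Let $P$ be the total price of $\mathcal B$. By F1, $P\le6H\,\mathrm{OPT}$. Since $c_{u_Bv}\le l_B\le\hat f_B$ for $v\in Q_B$, Lemma 2(c) gives
$$c(T_0)\le12\,\mathrm{OPT}+6P\le48H\,\mathrm{OPT}.$$

Regard each edge $uv$ of $T_0$, directed away from $s$, as an additional star with level $c_{uv}$ and the single receiver $v$. Its energy is at most $c_{uv}/\Lambda$. All the stars together have energy at most $P+c(T_0)/\Lambda$. Also,
$$\sum_{u\in T_0}L(u)\le P+2c(T_0).$$

Put $y=2\Pi$ and fix $u\in T_0$. By subadditivity, we may split its children into two classes according to the level of their star.

- A star of level above $L(u)/y$ costs at most $y$ times its energy when run at level $L(u)$.
- Suppose some star has level at most $L(u)/y$. Then $y\le\rho$, so $\min\{y,J(y)\}\le\Pi<y$, and hence $J(y)\le\Pi$. The children from all such stars have loss at most $e^{-b(y)}$ at level $L(u)$. There are at most $D$ of them. By Lemma 1(b), they cost at most $L(u)J(y)\le\Pi L(u)$ over all $\tau$ slots.

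The total cost is therefore at most
$$2\Pi\Big(P+\frac{c(T_0)}\Lambda\Big)+\Pi\big(P+2c(T_0)\big)\le\frac\Pi\Lambda\big(3P+4c(T_0)\big)\le\frac{210}{\Lambda}\Pi H\,\mathrm{OPT}.\qquad∎$$

### Proof of Lemma 3

We have $g(e^{-a})\le1+H/a$, where $a=\infty$ is allowed. A usable link has $a\ge\Lambda$, which gives (a).

At any level, a link no farther than $uv$ has loss at most that of $uv$. At the level attaining $w_{uv}$, apply Lemma 1(c) with $j=g(q_{uv})$. It bounds the expected number of transmissions by $j+1/\Lambda\le2j/\Lambda$, which gives (b).

For (c), let $e^{-a}$ be the loss of $uv_i$ at level $l_B$. The first $i$ receivers have loss at least $e^{-a}$, so $f(B)\ge l_B\max\{1,H_i/a\}$. Since $H_i\le H$,
$$l_B(1+H/a)\le2f(B)H/H_i.$$
The left side is at least $w_{uv_i}$. By Lemma 1(b), it also bounds the energy needed for at most $D$ links no farther than $uv_i$. ∎

### Proof of Theorem 2

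Making all nodes always active cannot increase $\mathrm{OPT}$, by subadditivity. Restoring the true slots multiplies the cost by at most $\tau$, by monotonicity. It therefore suffices to treat $\tau=1$.

In Step 5, the farthest tree link of $u$ is usable at $L(u)$. Because the network is ordered, all its other tree links are usable too. Hence the output is a solution.

*The length of $T_0$.* Fix a destination $v$. Choose $h_v$ so that, among the stars containing $v$, those with $h_B\ge h_v$ and those with $h_B\le h_v$ each have $x$-weight at least $1/2$. Put $\lambda=8h_v$. If $h_B\ge h_v$, then
$$\mathbb E\,e^{-\lambda x'_B}\le e^{-\lambda x_B/2}.$$
This is immediate when $\theta_B=1$. Otherwise the left side equals $1-8h_Bx_B(1-e^{-h_v/h_B})$, and we use $1-e^{-a}\ge a/2$ on $[0,1]$. By independence and Markov's inequality,
$$\Pr[v\in Y]\le e^{\lambda/8-\lambda/4}=e^{-h_v}.$$

Charging this probability to the stars with $h_B\le h_v$ gives
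$$\mathbb E\sum_{v\in Y}m_v\le2\sum_Bx_Be^{-h_B}\sum_{v\in Q_B}m_v\le4H\sum_Bx_Bf(B).$$
Here we used $|Q_B|e^{-h_B}\le1$ and $m_v\le w_{u_Bv}\le2Hf(B)$. Lemma 3(c), applied to the nearest receiver of each star, also gives
$$\sum_B\theta_B\min_{v\in Q_B}w_{u_Bv}\le16H\sum_Bx_Bf(B).$$
Lemmas 2 and 3(a) now yield $\mathbb E\,w(T_0)=O(H)\,\mathrm{OPT}$.

*Nodes without a leading star.* By Lemma 3(b), these nodes together spend at most $4w(T_0)/\Lambda$, since each edge of $T_0$ is charged by at most its two ends.

*Nodes with a leading star.* Condition on the outcome of Steps 2 and 3. Fix a kept star $B$ with sender $u$ and receivers $v_1,v_2,\dots$, listed farthest first. Let $X_B$ be the energy spent by $u$ if $B$ leads, and zero otherwise. We claim that
$$\mathbb EX_B\le144\,H\,x'_Bf(B).\tag{2}$$

If $B$ leads, no tree link of $u$ is farther than $uv_1$. Thus $X_B\le2Hf(B)$ by Lemma 3(c). This proves (2) when $x'_B\ge1/16$, so assume $x'_B<1/16$.

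For each $v_j\notin T_0$, let $\sigma_j$ be the earliest clock among the other kept stars containing $v_j$. Since $v_j\notin Y$, this variable is exponential with rate at least $1/16$. Put $Z=\max_j\sigma_j/H_j$ over these indices, with $Z=0$ if there are none. A union bound gives
$$\Pr[Z>16z]\le\sum_{j\ge1}e^{-zH_j}\le\sum_{j\ge1}(j+1)^{-z}.$$
Integrating over $z\ge2$, we obtain
$$\mathbb EZ\le16\Big(2+\sum_{n\ge2}\frac1{n^2\ln n}\Big)\le48.$$

Now also fix every clock except that of $B$. Run Step 4 without $B$, and let $E^0$ be the resulting set of tree links at $u$, including those of $T_0$. Let $E$ be the corresponding set when $B$ takes part. A destination that changes its choice moves to $B$, whose sender is $u$. Therefore
$$E^0\subseteq E\subseteq E^0\cup\{uv:v\in Q_B\}.$$
Let $i$ be the number of receivers of $B$ whose links are at least as far as every link of $E^0$. Neither $i$ nor $Z$ depends on the clock of $B$.

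If $B$ leads, it wins one of $v_1,\dots,v_i$. In that case $i\ge1$ and its clock is at most $ZH_i$. The conditional probability that $B$ leads is thus at most $x'_BZH_i$.

When $B$ leads, the children of $u$ in $Q_B$ cost at most $f(B)$. Its other children have links in $E^0$, so they are no farther than $v_i$. By Lemma 3(c), they cost at most $2f(B)H/H_i$. Hence $X_B\le3f(B)H/H_i$.

The conditional expectation of $X_B$ is therefore at most $3ZHx'_Bf(B)$. Averaging over the other clocks proves (2).

Finally, $\mathbb Ex'_B=x_B$. Summing (2) and using Lemma 2(a), the nodes with leading stars spend at most $864H\,\mathrm{OPT}$ in expectation. ∎

### Proof of Theorem 3

Take an instance of F3 with $n$ large. Use the levels $1$ and $n^2$. Pairs not declared usable below have quality $\Lambda/2$. Besides $s$, create the following nodes.

- For each $i\in[h]$ and each set $S$, create a *hub* $(i,S)$. Its link to $s$ is perfect at both levels.
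- For each element, create a *far terminal*, linked to the hubs $(i,S)$ for which $S$ contains the element. These links are perfect at level $n^2$ and unusable at level $1$.
- For each $i$ and each pair $S\ne S'$, create $n$ *near terminals*, linked only to $(i,S)$ and $(i,S')$. These links have quality $\Lambda$ at both levels.

All nodes are always active, and $|\mathcal V|\le n^5$.

Suppose that $S_1,\dots,S_h$ cover the elements. Give level $n^2$ to the hubs $(i,S_i)$ and to all terminals, and give level $1$ to the other nodes. The source serves all hubs, and the high-level hubs serve the far terminals. Every near terminal has a low-level hub, which serves it. For large $n$, the cost is at most
$$1+hn^2+hn\,(1+H_{n^2}/\beta)\le2hn^2.$$

Suppose instead that every cover needs more than $c_0h\ln n$ sets. The parent of a far terminal must be a high-level hub, so there are more than $c_0h\ln n$ such hubs. Any two hubs with the same index $i$ share $n$ near terminals. Hence, for each $i$, at most one hub has fewer than $n/2$ near children. By Lemma 1(b), the cost is at least
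$$(c_0\ln n-1)\,h\cdot n^2\cdot\frac{\ln(n/2)}\beta.$$

The gap is at least an absolute constant times $\ln^2|\mathcal V|/\beta$. By Lemma 1(c), the cost of a given solution can be estimated within a factor of two in polynomial time. The theorem follows. ∎

### Proof of Lemma 4

Put $K=3r$ and $\sigma=\frac12\,4^{-4K}$.

*A correlated pair.* Let $\Omega$ be the set of $K\times2$ matrices over $[r]$. Call a matrix *good* if each of its columns contains both $1$ and $2$. The fraction $\theta$ of bad matrices is at most $4(1-1/r)^K\le4e^{-3}<1/5$.

Draw the types of $(\omega,\omega')$ as (bad, good), (good, bad) or (good, good), with probabilities $\theta$, $\theta$ and $1-2\theta$. Then draw the two matrices uniformly and independently within their types. This pair is symmetric and has uniform marginals. Its only nonzero nontrivial eigenvalue is $-\theta/(1-\theta)$, which has absolute value below $1/4$.

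Take $d$ and $\delta$ from F5 with $\xi=\sigma/2$, and put $t=4d/\delta$. These numbers depend only on $r$.

*The game.* Take an instance of F4 with
$$\epsilon\le\min\{\sigma/(2t^2),\ \eta\sigma/40\}.$$
Replace each vertex of $U$ by as many copies as its degree, and call the new set $U$ again. Draw a constraint by choosing a uniform copy and then a uniform edge of its original. The value of the game is unchanged, because all copies have the same best label once $W$ is labeled. The $U$-end of a random constraint is now uniform.

*Random edges.* The hypergraph has vertex set $U\times[r]^{2R}$, of size $N\ge 2r$. Draw an edge as follows.

1. Draw $w\in W$ from its marginal distribution. Draw two constraints $(u,\varphi)$ and $(u',\varphi')$ independently, conditioned on ending at $w$.
2. Form two $K\times2R$ matrices $X,X'$. For each $z\in[R]$, use an independent copy of $(\omega,\omega')$ to fill the columns $\varphi^{-1}(z)$ of $X$ and the columns $\varphi'^{-1}(z)$ of $X'$.
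3. Take the vertices $(u,x)$ for the rows $x$ of $X$, and $(u',x')$ for the rows $x'$ of $X'$.

Each edge has at most $2K=6r$ vertices. Draw $M=2N/\sigma$ edges independently. Call a vertex *heavy* if its degree exceeds
$$16KM/N=192\,r\,4^{12r}\le e^{20r}.$$
At most $N/8$ vertices are heavy. Delete every edge that contains a heavy vertex.

*Yes case.* Let $a$ be a labeling of value at least $1-\epsilon$. For $j=1,2$, set $C_j=\{(u,x):x_{a(u)}=j\}$. These sets are disjoint, and each has size $N/r$.

If both constraints used for an edge are satisfied, then $\varphi(a(u))=\varphi'(a(u'))=a(w)$. One of the two matrices drawn for $z=a(w)$ is good, so the edge meets both $C_1$ and $C_2$. By Markov's inequality, with probability at least $9/10$, at most $20\epsilon M\le\eta N$ edges use an unsatisfied constraint. Adding one vertex of each such edge to both sets gives the required covers.

*No case.* Fix a vertex set $I$ of size at least $N/4$. We show that a random edge lies inside $I$ with probability at least $\sigma$.

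Let $\mu_u$ be the density of $I$ in $\{u\}\times[r]^{2R}$. Let $F_u(X)$ indicate that all $K$ rows of $X$ give vertices of $I$ in this block. Then $\mathbb EF_u=\mu_u^K$. Viewing the columns as coordinates, put
$$S_u=\{a:\mathrm{Inf}^{\le2d}_aF_u\ge\delta/2\}.$$
Then $|S_u|\le t$.

The sets $\varphi(S_u)$ and $\varphi'(S_{u'})$ meet with probability at most $t^2\epsilon$. To see this, label each $u$ by a random member of $S_u$. Label each $w$ by drawing a constraint $(u',\varphi')$ at $w$ and projecting a random member of $S_{u'}$. Use arbitrary labels when these sets are empty. The expected value of this labeling is at least the meeting probability divided by $t^2$, and it is at most $\epsilon$.

When the two sets are disjoint, F5 applies to $F_u$ and $F_{u'}$, with their columns paired by $\varphi$ and $\varphi'$. Consequently,
$$\Pr[\text{edge}\subseteq I]\ge\mathbb E(\mu_u\mu_{u'})^{2K}-\xi-t^2\epsilon.$$
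Given $w$, the vertices $u$ and $u'$ are independent and identically distributed. Jensen's inequality gives
$$\mathbb E(\mu_u\mu_{u'})^{2K}\ge(\mathbb E\mu_u)^{4K}\ge2\sigma.$$
Since $\xi+t^2\epsilon\le\sigma$, the probability is at least $\sigma$, as claimed.

With probability at least $1-2^Ne^{-2N}$, every set of size at least $N/4$ therefore contains a sampled edge. Suppose that a cover had at most $5N/8$ vertices. At least $N/4$ vertices would be neither heavy nor in the cover. They would contain an undeleted edge, a contradiction. ∎

### Proof of Theorem 4

In this proof, $H$, $J$ and $\Pi$ are evaluated at $D=\Delta$. Put
$$r=\lfloor(\ln\Delta)/100\rfloor,\qquad m=\lfloor\Delta^{1/4}\rfloor.$$
Choose $\Delta_0$ large enough that $r\ge2$, $\ln(m/(6r))\ge H/5$, and $1+\Delta^{1/5}(1+\Delta^{3/4})\le\Delta$.

*Part (a).* Since $J$ is nonincreasing, there is a rational $y\in[1,\rho]$ with $\min\{y,J(y)\}\ge\Pi/2$. Write $J=J(y)$. Choose $a\in[b(y),2b(y)]$ with $e^{-a}$ rational.

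Take a hypergraph from Lemma 4 with $\eta=1/(ry)$. Use the levels $1$ and $y$, which may coincide. Pairs not declared usable again have quality $\Lambda/2$. Build the network as follows.

- Make each hypergraph vertex a *hub*. The hubs are the leaves of an auxiliary tree rooted at $s$, with at most $2r+1$ children per node and at most $N/r$ internal nodes. Its links are perfect at both levels.
- For each edge $e$, create one *far terminal* linked to the hubs of $e$. These links are usable only at level $y$, where they are perfect.
- For each edge $e$ and slot $t$, create $m$ *near terminals* linked to the hubs of $e$. They are active only in slot $t$, and their links have loss $e^{-a}$ at both levels.

All nodes other than near terminals are always active. The network obeys $b$. A hub has degree at most $1+e^{20r}(1+\tau m)\le\Delta$, and every other node has degree at most $6r$.

In the Yes case, give level $y$ to $C_1$ and to the terminals, and give level $1$ to all other nodes. Reach the hubs through the auxiliary tree. Let $C_1$ serve the far terminals in slot 1, and let $C_2$ serve the near terminals. Each hub needs at most $J$ expected transmissions for its near children. Since $|C_1|,|C_2|\le2N/r$, the cost is at most
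$$\frac Nr+\frac{2N}r\,y+\frac{2N}r\,J+\eta NyJ\le\frac{6N}r\max\{y,J\}.\tag{3}$$

In the No case, consider any solution. The hubs at level $y$ form a cover, because every far terminal needs one as its parent.

Fix a slot $t$. For each edge $e$, some hub of $e$ is the parent of at least $m/(6r)$ of the near terminals created for $(e,t)$. Hence the hubs with at least $m/(6r)$ near children in slot $t$ also form a cover.

These two covers share more than $N/4$ hubs. By Lemma 1(b), each shared hub spends at least
$$y\max\Big\{1,\frac H{10\,b(y)}\Big\}\ge\frac y{11}\Big(1+\frac H{b(y)}\Big)$$
in slot $t$. Summing over the slots, the cost is at least
$$NyJ/44.\tag{4}$$

The ratio of (4) to the right side of (3) is $r\min\{y,J\}/264\ge r\Pi/528$.

*Part (b).* Take $b\equiv\beta$ and $a=\beta$. Choose a rational $y\ge1$ between $\frac12\min\{\rho,\tau\}$ and $\min\{\rho,\tau\}$. Use the same construction, but give far links quality $\Lambda$ at level $y$. The network is now ordered: at each hub, list the far links first, then the near links, and then the link of the auxiliary tree.

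The bound (4) is unchanged. In the Yes case, a hub of $C_1$ spends at most $y(1+H/\beta)=yJ/\tau\le J$ on its far children. The Yes cost is thus at most $6NJ/r$, and the gap is at least $ry/264$.

In both parts, choose the absolute constant $c$ small enough. By Markov's inequality, an algorithm with the stated expected ratio would, with probability at least $9/10$, return a solution on a Yes instance of cost below half of (4). Lemma 1(c) lets us recognize such a solution. This would distinguish the two cases of Lemma 4 and give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
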